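# Robust Social Norms for Online Communities: A Folk Theorem with Report Errors under Every Exogenous Matching

Claude

*Autonomous unpublished manuscript*

*Abstract*—*An online community seldom controls its size or who meets whom, and its records of behavior are noisy. Kandori showed that, when actions are recorded without error, a social norm can sustain cooperation regardless of the population size, the matching, and the reputations of other agents. We prove a counterpart of this theorem for a fixed level of noise. Take a finite game in which reports statistically identify a deviator, and a payoff vector that is interior to the feasible set and above the minmax. We construct a social norm, with finitely many reputations and randomized recommendations computed within each match, that approximates this vector from every initial profile of reputations. The same norm is an equilibrium for every population size, every exogenous matching schedule, and all sufficiently patient and long-lived agents, even if they know the schedule and all reputations and can whitewash for free. In the gift-giving community of Zhang, Park, and van der Schaar, we obtain near-full cooperation in this sense for all benefits $b$ above the cost $c$ and all error probabilities $\varepsilon<1/2$. Exogeneity cannot be dropped. If $\varepsilon>0$ and a finite norm must withstand matching that reacts to reputations and reports, lasting cooperation in gift giving is possible exactly when $c/b\le\delta(1-2\varepsilon)$, where $\delta$ is the effective discount factor. Without turnover, such norms remain bounded away from efficiency as $\delta\to1$.*

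## I. Introduction

Members of an online community deal mostly with strangers, so good conduct has to be rewarded by third parties. A social norm arranges this by giving each member a reputation, recommending actions according to the reputations in a match, and updating reputations from a report on that match. The operator of such a norm knows little about the conditions in which it will run. Some members meet repeatedly and others only once, and a member may know a good deal about its future partners. A useful norm should keep its incentives in all of these situations.

Without report errors, this is possible. Kandori [2] proved a folk theorem for norms that process information locally, under a condition on stage payoffs. His norms are *straightforward*, in that information beyond the current match is of no use to an agent, and *globally stable*, in that play recovers from any profile of reputations. The patience they require depends on neither the population size nor the matching. Related results appear in [3] and [4].

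Work that allows errors gives up part of this robustness. The folk theorem of Fudenberg, Levine, and Maskin [5] concerns a fixed group with a common public history. The same is true of [6], which obtains equilibria that do not depend on the exact discount factor, and of [7], which lets the group grow. Zhang, Park, and van der Schaar [1] introduced report errors, turnover, and whitewashing into the design of social norms. They check incentives for a continuum of uniformly matched agents at the stationary distribution. Clark, Fudenberg, and Wolitzky [8] prove a folk theorem for steady states of a continuum with small noise. Takahashi [9] treats the prisoner's dilemma using equilibria in which agents are kept indifferent, and Kawakami [10] studies numerical examples of norms in that game with imperfect monitoring. The mechanisms of [11] use the history of the population-wide rating distribution. The folk theorem of [12] needs no reputations, but fixes the population size and assumes uniform matching. To our knowledge, it has remained open whether Kandori's robustness is compatible with a folk theorem at a fixed level of noise.

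The difficulty is the following. Errors keep pushing agents toward the ends of the reputation scale. An agent at the top cannot be promoted, so making it work requires punishments that waste surplus. It is natural to excuse agents at the ends, but excused agents no longer reward or punish their partners. A member who expects to meet such agents may then find that a better reputation is worthless, or even harmful. In a finite community there is a second problem: an agent's conduct can change the reputations of partners whom it will meet again.

We overcome both problems. Our main result, Theorem 1, is a folk theorem for finite games with any number of roles, under an identification condition on reports and for interior payoffs above the minmax. For sufficiently patient and long-lived agents, one norm has all of the following features.

- *Fixed report errors.* The noise may be large, and it does not vanish in the limit.
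- *Arbitrary exogenous matching.* The population may be a single match or an infinite set. The schedule need not be uniform, random, or secret.
- *Arbitrary reputations.* Incentives hold at every profile of reputations, and payoffs return to the target from every profile within a time that does not depend on the population.
- *Turnover and free whitewashing.* The norm does not depend on the discount factor or the turnover rate, and no agent ever gains from a new identity.

Theorem 2 gives the corresponding result for the gift-giving community of [1]. Theorem 3 shows that it fails there, at every positive error probability, when the matching may react to play. In that case a condition that is sufficient for cooperation in [1] turns out to be the exact threshold.

The construction starts from an observation in [1]: if updates depend only on compliance, the distribution of reputations does not depend on the social strategy. We strengthen this so that reputations evolve independently, whoever meets whom. The main new ingredient is a social strategy that excuses agents at the ends while making their own payoffs almost insensitive to being excused. Several other ingredients are borrowed. Bounded scores resemble chip strategies [13], newcomers start at the bottom as in [14], and private recommendations are standard in mediated games [15]. We also use the intertwining identity for birth–death chains [16].

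The paper proceeds as follows. Section II gives the model, and Section III formulates the design problem. Section IV presents the folk theorem and its construction. Section V treats gift giving and reactive matching. Section VI gives an example, and Section VII concludes.

## II. Model

### A. Repeated Matching Game

The stage game has $m\ge2$ roles. Role $k$ has a finite action set $A_k$ and an expected payoff $u_k(a)\in[0,1]$, where $a\in A=\prod_kA_k$. Let $\mathcal U$ be the convex hull of the vectors $u(a)$, and let

$$\underline v_k=\min_{\nu\in\Delta(A_{-k})}\ \max_{a_k}u_k(a_k,\nu).$$

This is the usual minmax when $m=2$ and the correlated minmax in general.

Each match produces a report $y$ from a finite set, with distribution $\pi(\cdot\mid a)$. Given actions, reports are independent across matches and periods.

*Assumption 1 (Identification).* For every $a\in A$ and every role $k$ there is a function $\psi_k(a,\cdot)$ of the report whose mean is

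1) zero under $a$ and under every unilateral deviation from $a$ by a role other than $k$, and
2) negative under every unilateral deviation from $a$ by role $k$.

By rescaling, we take $|\psi_k|\le1$ and the negative means to be at most $-\omega$, for some $\omega>0$.

The assumption holds if each action is reported through its own noisy channel and no action's report distribution is a mixture of those of the same role's other actions. In that case a separating hyperplane supplies $\psi_k$. For $m=2$, it also follows from the pairwise full rank condition of [5] at every pure profile, since the relevant distributions are then linearly independent.

A community is a finite or countable set of *seats*, each occupied by one agent. A *schedule* partitions the seats in each period into matches and assigns the roles in each match. It is *exogenous* if it is fixed in advance, or drawn independently of the initial reputations and of everything that happens in play. Fixed partnerships and uniform random matching are special cases.

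At the end of a period each agent leaves independently with probability $\alpha$ and earns nothing thereafter. A newcomer takes its seat. Agents have discount factor $\beta<1$, so the effective discount factor is $\delta=\beta(1-\alpha)$.

### B. Incentive Schemes Based on a Social Norm

A *social norm* $\kappa=(\Theta,K,\tau,\sigma)$ has a finite set $\Theta$ of reputations and an initial reputation $K$. The social strategy $\sigma:\Theta^m\to\Delta(A)$ assigns a lottery over action profiles to the reputations in a match. The update rule $\tau$ draws the new reputations in a match as a function of its old reputations, recommended profile, and report. The norm uses no identities, calendar time, or population statistics.

A period runs as follows.

1) Matches form according to the schedule.
2) In each match a profile is drawn from $\sigma$, and each member is told its own recommended action.
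3) Agents act, reports are generated, and reputations are updated.
4) Departing agents are replaced by newcomers with reputation $K$.
5) Any agent may *whitewash*, that is, reset its reputation to $K$ at no cost while keeping its seat.

An agent *follows* the norm if it takes the recommended actions and never whitewashes.

## III. Problem Formulation

### A. Robustly Sustainable Social Norms

*Definition 1 (Robust sustainability).* A norm is *robustly sustainable* if following it is optimal for every agent after every history, given that the others follow it. This must hold in every community, for every exogenous schedule and every initial profile of reputations. It must hold even for an agent who knows the whole schedule, the past history of the community, and all current reputations.

Following such a norm is then also optimal for an agent who knows less. Since the agent may know the schedule, it suffices to consider deterministic schedules.

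### B. Social Norm Design Problem

*Definition 2 (Global attainment).* A norm *attains $v$ within $\xi$ after $t^*$ periods* if the following holds for every community, exogenous schedule, and initial profile. When all agents follow the norm, in every period $t\ge t^*$ the expected payoff of each seat is within $\xi$ of $v_k$, where $k$ is its role in that period.

We call $v$ *achievable* if for every $\xi>0$ there are a norm, a time $t^*$, and a number $\delta^*<1$ such that, whenever $\delta\ge\delta^*$, the norm is robustly sustainable and attains $v$ within $\xi$ after $t^*$ periods. The design problem is to determine the achievable vectors.

## IV. Analysis of Robust Social Norms

### A. Achievable Payoffs

**Theorem 1.** Suppose that Assumption 1 holds. Every $v$ in the interior of $\mathcal U$ with $v_k>\underline v_k$ for all $k$ is achievable.

*Proof*: See Appendix A, which uses the construction and lemmas below. ∎

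**Corollary 1.** Suppose that Assumption 1 holds and that some vector satisfies the hypotheses of Theorem 1. Then the achievable set is exactly $\{v\in\mathcal U: v_k\ge\underline v_k\text{ for all }k\}$.

*Proof*: Every vector in this set is a limit of vectors covered by Theorem 1, and the achievable set is closed. Conversely, consider $m$ seats that always meet in the same roles, with $\alpha=0$. Expected payoffs lie in $\mathcal U$. Role $k$ can secure $\underline v_k$ in each period by best responding to the distribution of its partners' recommendations. Let $\beta\to1$ and then $\xi\to0$. ∎

### B. Reputation Scheme

Let $1/\mu\ge4$ be an integer and $L$ a positive multiple of 4. Put

$$\Theta=\{-L,\dots,L\},\quad K=-L,\quad H=L/\mu,\quad \lambda=1-1/H,\quad B=L/4.$$

Throughout the construction we require

$$2H\exp(-\mu L/32)\le1,\qquad 1-\delta\le H^{-2}.\tag{1}$$

The first condition holds for large $L$. The second defines $\delta^*$, and implies $\alpha\le H^{-2}$ and $\delta\ge1/2$.

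Let $P$ be the Markov chain on $\Theta$ that moves up one step with probability $p(\theta)$, moves down one step with probability $q(\theta)$, and otherwise stays, where

$$p(\theta)=\frac14-\frac{\mu\theta}{2L},\quad q(\theta)=\frac14+\frac{\mu\theta}{2L}\qquad(|\theta|<L),$$

$$p(-L)=q(L)=\mu,\qquad p(L)=q(-L)=0.$$

For every $\theta$ we have $p(\theta)-q(\theta)=-\mu\theta/L$, so the expected next state is $\lambda\theta$.

In each match, one role $k$ is drawn uniformly for *evaluation*, after actions are taken. Suppose that the recommended profile is $a$ and the report is $y$. If the evaluated member has $|\theta|<L$, it moves up and down with probabilities

$$p(\theta)+\psi_k(a,y)/8\qquad\text{and}\qquad q(\theta)-\psi_k(a,y)/8.\tag{2}$$

Both lie in $[0,1/2]$. All other members, and an evaluated member with $|\theta|=L$, move according to $P$. The moves use independent randomness.

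**Lemma 1 (Autonomy).** Fix the current reputations and recommendations, and suppose that at most one agent deviates. The updated reputations are independent. Each follows $P$, except that of a deviator with $|\theta|<L$. For that agent, a probability of at least $\omega_0=\omega/(8m)$ is shifted from moving up to moving down.

*Proof*: Condition on the evaluated roles. Only one move in each match depends on its report, so all moves are independent. By Assumption 1, the mean of $\psi_k$ in (2) is zero unless the evaluated member is the deviator, in which case it is at most $-\omega$. The laws of the other agents' moves do not depend on the evaluated roles. Independence therefore survives averaging over those roles, and the deviator is evaluated with probability $1/m$. ∎

Define the *depth* of a reputation by $d(\theta)=\min\{L-|\theta|,B\}$. Take any period as time 0. A seat is *lagging* at time $t$ if its depth is then less than $\min\{\mu t/4,B\}$. Let $\ell_t$ be the largest probability of this event over initial reputations, when the seat's occupants follow the norm.

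**Lemma 2.** Under (1), $\ell_t\le2/H$ for $t\ge H$, and $\sum_{t\ge0}\lambda^t\ell_t\le65/\mu^2$.

*Proof*: For the chain $P$ we have

$$X_t=\lambda^tX_0+\sum_{j=1}^t\lambda^{t-j}(X_j-\lambda X_{j-1}).\tag{3}$$

The summands are martingale differences with conditional ranges of length at most 2. For $1\le t\le H$, we have $\lambda^t\le1-t/(2H)$, and hence $|\lambda^tX_0|\le L-\mu t/2$. Lagging then requires the sum in (3) to exceed $\mu t/4$ in absolute value. By the Azuma–Hoeffding inequality, this has probability at most $2\exp(-\mu^2t/32)$.

The occupant is replaced with probability at most $\alpha t$. For $t>H$, apply these bounds to the last $H$ periods. Thus

$$\ell_t\le2\exp(-\mu^2t'/32)+\alpha t',\qquad t'=\min\{t,H\}.$$

The first claim follows from (1). Since $\ell_0=0$ and $\sum_t\lambda^t=H$, the sum is at most $64/\mu^2+2\le65/\mu^2$. ∎

Now fix a schedule, an agent, and the time-0 reputations of the other seats. Let $f_t(\theta)$ be the agent's expected payoff at time $t$ if it is still present and holds reputation $\theta$, averaged over its partners' reputations. By Lemma 1, those reputations are independent of its own. Its long-term payoff from following the norm is therefore

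$$V(\theta)=\sum_{t\ge0}\delta^tP^tf_t(\theta).$$

Write $\nabla f(\theta)=f(\theta+1)-f(\theta)$ for $-L\le\theta<L$.

**Lemma 3.** There is a Markov chain $Q$ on $\{-L,\dots,L-1\}$, moving at most one step at a time, such that $\nabla Pf=\lambda Q\nabla f$ for every $f$. Under (1),

$$\nabla V\ \ge\ \sum_{t\ge0}\lambda^tQ^t\nabla f_t-\sup_{t,\theta}|\nabla f_t(\theta)|.\tag{4}$$

*Proof*: Direct calculation gives

$$\nabla Pf(\theta)=p(\theta+1)\nabla f(\theta+1)+q(\theta)\nabla f(\theta-1)+[1-p(\theta)-q(\theta+1)]\nabla f(\theta).$$

The coefficients are nonnegative and sum to $\lambda$, and out-of-range terms have coefficient zero. This defines $Q$ and gives $\nabla V=\sum_t(\delta\lambda)^tQ^t\nabla f_t$. Finally, $\sum_t\lambda^t(1-\delta^t)\le(1-\delta)H^2\le1$. ∎

**Lemma 4.** Suppose that (1) holds and that a deviation gains at most $C$ in the current period. The norm is robustly sustainable if

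(i) an agent with $|\theta|=L$ never has a current gain from disobeying its recommendation, and

(ii) $\nabla V\ge C/\omega_0$ for every schedule, period, and profile of reputations.

*Proof*: Payoffs are bounded and discounted, so it suffices to rule out one-shot deviations. By Lemma 1, a deviation leaves the other reputations unchanged in law and independent of the deviator's. If $|\theta|=L$, it leaves the deviator's own law unchanged as well, and (i) applies. If $|\theta|<L$, it shifts probability at least $\omega_0$ from $\theta+1$ to $\theta-1$. By (ii), this costs at least $2\delta C\ge C$. Whitewashing is unprofitable because $V$ is increasing and $K=-L$. ∎

### C. Social Strategy

Fix $v$ as in Theorem 1. Choose $\gamma\in(0,1/2)$ such that

$$v+[-2\gamma,2\gamma]^m\subset\mathcal U,\qquad v_k-\gamma\ge\underline v_k\quad\text{for all }k.\tag{5}$$

The *claim* of a member in role $k$ is $x_k=v_k+\gamma\theta_k/L$. Fix a Nash equilibrium $\nu^e$ of the stage game, with payoff vector $e$.

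Call a lottery *$k$-obedient* if role $k$ has no current gain from disobeying any of its recommendations. These lotteries form a convex set containing $\nu^e$. The set also contains a profile that maximizes $u_k$, and a lottery in which $k$ best responds to a minmax distribution. By (5), we can therefore fix a $k$-obedient lottery $S_k(\theta_k)$ that pays $x_k$ to role $k$.

Let $R=8/\mu$, and choose $s\in(0,1]$ with $(2R)^{-s}\ge1-\gamma$. Define

$$w(d)=(d/B)^s,\qquad \chi(r)=\min\{1,\max\{0,2Rr-1\}\}.$$

Thus $\chi(r)=0$ for $r\le1/(2R)$ and $\chi(r)=1$ for $r\ge1/R$.

In a match, the *leader* is the member with the smallest depth, with ties broken by role. Let $j$ be its role and $d'$ its depth. Let $d''$ be the smallest depth among the other members. If $d''=0$, set $\sigma=\nu^e$. Otherwise put $r=d'/d''$ and

$$\sigma=[1-w(d'')]\,\nu^e+w(d'')\big[\chi(r)\,N+(1-\chi(r))\,S_j(\theta_j)\big].\tag{6}$$

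Here $N$ is a lottery that pays

$$x_j\ \text{ to the leader},\qquad e_k+r^s(x_k-e_k)\ \text{ to each role }k\ne j.$$

It is needed only when $r>1/(2R)$. Then $r^s\ge1-\gamma$, so these payoffs are within $2\gamma$ of $v$, and $N$ exists by (5).

The next lemma shows the purpose of (6). The chance of receiving one's claim rather than the Nash payoff is governed by the *partners'* depths. One's own depth matters only when some partner is much closer to an end.

**Lemma 5.** Fix an agent's role $k$ and its partners' reputations, and let $z$ be their smallest depth. Let $U(\theta)$ be the agent's expected payoff under $\sigma$.

(i) If $|\theta|=L$, then $\sigma$ is $k$-obedient.

(ii) If $d(\theta)\le Rz$, then $U(\theta)=e_k+w(z)(x_k-e_k)$.

(iii) With $n=n(\theta)=L+\frac12-|\theta+\frac12|$,

$$\nabla U(\theta)\ \ge\ \frac{\gamma}{L}\,\mathbf 1\{z=B\}-\frac{9w(n)}{n}\,\mathbf 1\{Rz<n\le B\}.$$

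*Proof*: (i) Either $d''=0$, or the agent is the leader and $r=0$. In both cases $\sigma$ is a mixture of $\nu^e$ and $S_k(\theta)$.

(ii) If $z=0$, then $d''=0$ and $U=e_k$. Let $z>0$. If the agent is the leader, then $d''=z$, and both $N$ and $S_k$ pay it $x_k$. Otherwise $d'=z$ and $d''\le Rz$. Then $\chi(r)=1$ and $w(d'')r^s=w(z)$.

(iii) The distances of $\theta$ and $\theta+1$ from the nearer end are $n-1$ and $n$, in some order. If $\min\{n,B\}\le Rz$, then (ii) applies at both points and gives $\nabla U=\gamma w(z)/L$.

Suppose instead that $\min\{n,B\}>Rz$, so that $z<B$. If two partners have depth 0, then $U$ is constant. If $n=1$, then $z=0$, so $U=e_k$ at the point of depth 0 and $|U-e_k|\le w(1)$ at the other. The bound holds in both cases.

In the remaining cases the agent's depth exceeds $z$ at both points. The same partner $j$ is then the leader at both, and with $r=z/d''$,

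$$U=e_k+\chi(r)w(z)(x_k-e_k)+(1-\chi(r))\,w(d'')\,[u_k(S_j(\theta_j))-e_k].$$

The increase in $x_k$ contributes a nonnegative amount to $\nabla U$. If $d''$ is the same at both points, we are done. Otherwise $2\le n\le B$, and $d''$ takes the values $n-1$ and $n$. The changes in $\chi$ and $w(d'')$ are then at most

$$\frac{2Rz}{n(n-1)}\le\frac4n\qquad\text{and}\qquad w(n)-w(n-1)\le\frac{w(n)}n,$$

respectively. Payoff differences are at most 1 and $w(z)\le w(n)$. These changes thus alter $U$ by at most $(4+4+1)w(n)/n$. ∎

Privacy of the recommendations is needed only to reach the mixed minmax. If each draw must be shown to the whole match, replace $\underline v_k$ by the pure minmax, and build $S_k$ from pure profiles in which $k$ best responds. When $\nu^e$ is drawn, let the members play it themselves and evaluate nobody. The proof of Theorem 1 is otherwise unchanged.

## V. Extensions

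### A. Gift-Giving Communities

In the model of [1], each agent is a server in one match and a client in another. A server either fulfills the request ($F$), paying $c>0$ to give the client $b>c$, or declines it ($D$). Its action is misreported with probability $\varepsilon<1/2$. A schedule is now a sequence of permutations without fixed points, sending each server to its client.

Here $\sigma(\theta,\tilde\theta)$ denotes the probability that $F$ is recommended to a server with reputation $\theta$ whose client has reputation $\tilde\theta$. The server's reputation is updated from the two reputations, the recommendation, and the report. Theorem 1 does not apply, because a server's cost is repaid in a different match. Nevertheless, the same reputation scheme works.

**Theorem 2.** Let $b>c>0$, $0\le\varepsilon<1/2$, and $\xi>0$. There are a norm, a time $t^*$, and $\delta^*<1$ such that the following holds whenever $\delta\ge\delta^*$. The norm is robustly sustainable in the gift-giving community. For every exogenous schedule and initial profile, each request from period $t^*$ onward is fulfilled with probability at least $1-\xi$.

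*Proof*: See Appendix B. ∎

The norm has a simple form. Servers at either end of the scale are excused, and all others serve with a probability that increases with the client's reputation.

### B. Reactive Matching

A *reactive* matching rule chooses each period's permutation, possibly at random, as a function of past and current reputations and past reports. Call a gift-giving norm *fully robust* if obeying its recommendations is optimal in every finite community, under every reactive rule, and from every initial profile. Put $\rho=\varepsilon c/(1-2\varepsilon)$.

**Theorem 3.** Let $b>c>0$, $0<\varepsilon<1/2$, and $\delta>0$.

(i) If $c/b>\delta(1-2\varepsilon)$, then under every fully robust norm no request is fulfilled after the first $|\Theta|$ periods.

(ii) If $c/b\le\delta(1-2\varepsilon)$, there is a fully robust norm with two reputations under which whitewashing is unprofitable. After the first period, each seat's request is fulfilled with probability at least $(1-\alpha)\varepsilon$.

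(iii) Let $\alpha=0$. Under every fully robust norm, in every finite community with an exogenous schedule, the limit superior of the expected fraction of requests fulfilled is at most

$$\frac{b}{b+\rho}\left(1+\frac{\sqrt{2(1-\beta)}}{\varepsilon}\right).$$

*Proof*: See Appendix C. ∎

The inequality in (ii) is the sufficient condition for cooperation in Proposition 1(iii) of [1], and the norm that we use for it is belief-free, as in [9] and [17]. The new content is in (i) and (iii). The bound in (iii) does not depend on the number of reputations, and it tends to $b/(b+\rho)<1$ as $\beta\to1$.

## VI. Illustrative Example

Take $b=10$ and $\varepsilon=0.2$, as in the simulations of [1], and let $\alpha=0$. Table 1 compares the two notions of robustness. Its last two columns give the best long-run fraction of requests fulfilled as $\beta\to1$, or a bound on it.

TABLE 1. Cooperation under the two notions of robustness.

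| $c$ | Fully robust cooperation exists | Fully robust norms | Robustly sustainable norms |
|---|---|---|---|
| 1 | iff $\beta\ge1/6$ | at most $30/31$ | tends to 1 |
| 5 | iff $\beta\ge5/6$ | at most $6/7$ | tends to 1 |
| 7 | never | 0 | tends to 1 |

At $c=7$, a patient community can cooperate almost fully under every exogenous schedule, even one announced in advance. No lasting cooperation is possible if the norm must also withstand reactive matching.

## VII. Conclusions

We have shown that a fixed level of report errors is compatible with a folk theorem for local social norms that are straightforward, globally stable, and whitewash-proof. The result requires identifiable deviations, an interior target above the minmax, and exogenous matching. In gift giving, we showed that the last requirement cannot be removed, and found the exact threshold for cooperation without it.

The target payoffs are approximated rather than attained exactly. We have assumed that reporting is not strategic and that every seat is matched in every period. The constants are also large: the proof of Theorem 2 uses a number of reputations polynomial in $1/\xi$, and that of Theorem 1 uses exponentially many. Whether polynomially many suffice for general games remains open.

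## Appendix A
## Proof of Theorem 1

Given $\xi$, choose $\gamma\le\xi/2$ satisfying (5). Next choose $\mu$ such that

$$\frac{\gamma}{4\mu}\ge\frac{8m}{\omega}+16.$$

This fixes $R$ and $s$. Finally, choose $L$ so large that the first condition in (1) holds, $2m/H\le\xi/2$, and

$$\frac{65m}{\mu^2L}+\frac{585m}{\mu^2B^s}\le1.\tag{7}$$

Let $\delta\ge\delta^*=1-H^{-2}$. None of these choices depends on the community or the schedule.

*Incentives.* We apply Lemma 4 with $C=1$. Its condition (i) is Lemma 5(i). To verify condition (ii), fix a schedule, an agent, the other seats' reputations at time 0, and $\theta<L$.

Let $Y_t$ be the chain $Q$ started at $\theta$, independent of the other seats, and put $n_t=n(Y_t)$. Let $z_t$ be the smallest depth among the agent's partners at time $t$. By Lemmas 3 and 5(iii),

$$\nabla V(\theta)\ \ge\ \frac{\gamma}{L}\sum_t\lambda^t\Pr(z_t=B)-9\sum_t\lambda^t\,\mathbb E\!\left[\frac{w(n_t)}{n_t}\mathbf 1\{Rz_t<n_t\le B\}\right]-1.\tag{8}$$

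Let $E_t$ be the event that some partner at time $t$ is lagging. Then $\Pr(E_t)\le m\ell_t$.

For $t\ge H$, we have $z_t=B$ outside $E_t$. Since $\lambda^H\ge1/4$, Lemma 2 shows that the first term of (8) is at least

$$\frac{\gamma}{L}\left(\lambda^HH-\frac{65m}{\mu^2}\right)\ \ge\ \frac{\gamma}{4\mu}-\frac{65m}{\mu^2L}.$$

We split the second term according to $E_t$. Since $s\le1$, we have $w(n)/n\le B^{-s}$ for $n\ge1$. By Lemma 2, the events $E_t$ contribute at most $585m/(\mu^2B^s)$ in total.

Outside $E_t$, the event $Rz_t<n_t\le B$ implies $z_t<B$, and hence $z_t\ge\mu t/4$. Since $R=8/\mu$, it implies $n_t>2t$. But $|n_t-n_0|\le t$ on every path. Consequently,

$$t<n_0\qquad\text{and}\qquad n_t>2n_0/3.$$

On every path there are thus at most $n_0$ such times, and each contributes at most $9/n_t\le27/(2n_0)$. Their total contribution is less than 14.

Combining these bounds with (7) gives

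$$\nabla V(\theta)\ \ge\ \frac{\gamma}{4\mu}-16\ \ge\ \frac{8m}{\omega}=\frac1{\omega_0}.$$

By Lemma 4, the norm is robustly sustainable.

*Payoffs.* Let $t\ge H$. By Lemma 2, all members of a given match have depth $B$ with probability at least $1-2m/H$. In that event Lemma 5(ii) gives role $k$ the payoff $x_k$, which is within $\gamma$ of $v_k$. Its expected payoff is therefore within $\gamma+2m/H\le\xi$ of $v_k$. Take $t^*=H$. ∎

## Appendix B
## Proof of Theorem 2

Use the scheme of Section IV-B, evaluating every server in every period with

$$\psi=\mathbf 1\{\text{report}=\text{recommendation}\}-(1-\varepsilon).$$

Each reputation is updated from a separate report. Lemma 1 therefore holds with $\omega_0=(1-2\varepsilon)/8$, and Lemmas 2–4 apply with $C=c$.

Choose $0<\gamma\le\xi/4$ with $(1-2\gamma)b>c$. Put $h(\theta)=\min\{\theta,0\}/L$ and

$$g(\theta)=1-\gamma+\gamma\theta/L+(1-2\gamma)h(\theta),\qquad\sigma(\theta,\tilde\theta)=\mathbf 1\{|\theta|<L\}\,g(\tilde\theta).$$

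The function $g$ increases from 0 to 1, and $0\le\nabla g\le1/L$. Servers at the ends are told to decline, so condition (i) of Lemma 4 holds.

*Incentives.* Let $a_t$ be the probability that the agent's server at time $t$ is not at an end. Let $g_t\in[0,1]$ be the expected value of $g$ at its client's reputation. Then

$$f_t(\theta)=b\,a_t\,g(\theta)-c\,g_t\,\mathbf 1\{|\theta|<L\}.$$

Define $\phi(\theta)=(1-2\gamma)b\,h(\theta)-c\,\mathbf 1\{\theta>-L\}$. Dropping the gain from being excused at the top, we obtain

$$\nabla f_t\ \ge\ \frac{b\gamma}{L}+\nabla\phi-\frac{b(1-a_t)}{L},\qquad|\nabla f_t|\le b+c.$$

For $t\ge1$, a seat at an end is lagging, so $1-a_t\le\ell_t$. Writing $\mathcal G=\sum_t\lambda^tQ^t$, Lemmas 2 and 3 give

$$\nabla V\ \ge\ \frac{b\gamma}{\mu}+\mathcal G\nabla\phi-\frac{66b}{\mu^2L}-(b+c).\tag{9}$$

We claim that $\mathcal G\nabla\phi\ge0$ for large $L$. The function $\nabla\phi$ is nonnegative except at $-L$. By the strong Markov property at the first visit of $Q$ to $-L$, it suffices to prove the claim at $-L$.

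Every function $f$ satisfies $Pf(-L)-f(-L)=\mu\nabla f(-L)$. Let $\eta$ be the stationary distribution of the irreducible aperiodic chain $P$. Telescoping gives

$$\mathcal G\nabla\phi(-L)=\sum_t\nabla P^t\phi(-L)=\frac{\mathbb E_\eta\phi-\phi(-L)}{\mu}\ \ge\ \frac{(1-2\gamma)b\,(1-\mathbb E_\eta|\theta|/L)-c}{\mu}.$$

The differences $X_j-\lambda X_{j-1}$ in (3) have variance at most 1, so

$$\mathbb E|X_t|/L\ \le\ \lambda^t+\sqrt H/L=\lambda^t+(\mu L)^{-1/2}.\tag{10}$$

In particular, $\mathbb E_\eta|\theta|/L\le(\mu L)^{-1/2}$. Since $(1-2\gamma)b>c$, the claim follows.

Now choose $\mu$ with $b\gamma/\mu\ge c/\omega_0+b+c+1$, and then take $L$ large. By (9), $\nabla V\ge c/\omega_0$. The norm is therefore robustly sustainable for $\delta\ge1-H^{-2}$.

*Payoffs.* Put $t^*=H\lceil\ln(1/\gamma)\rceil$, and consider a period $t\ge t^*$. Apply (10) to the last $t^*$ periods, during which an occupant is replaced with probability at most $t^*/H^2$. For large $L$, every seat then satisfies

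$$\mathbb E|\theta|/L\ \le\ \gamma+(\mu L)^{-1/2}+t^*/H^2\ \le\ 3\gamma/2.$$

Since $\sigma(\theta,\tilde\theta)\ge1-\gamma-|\theta|/L-|\tilde\theta|/L$, each request is fulfilled with probability at least $1-4\gamma\ge1-\xi$. ∎

## Appendix C
## Proof of Theorem 3

Fix a fully robust norm. We first show that reactive matching can confront an agent with any fixed distributions of persistent reputations. We then bound the spread of its continuation payoffs against the worst such distributions. Carroll [18] uses a related worst-case gap for repeated games with uncertain stage games.

*Persistent reputations.* For $S\subset\Theta$, let $\Phi(S)$ be the set of reputations that a seat can hold next period with positive probability, when it and its client have reputations in $S$ and it obeys. This includes $K$ if $\alpha>0$. The map $\Phi$ is monotone. Hence the sequence $\Theta\supset\Phi(\Theta)\supset\cdots$ reaches a nonempty fixed point $\Theta^*$ within $|\Theta|$ steps. After $|\Theta|$ periods, all reputations lie in $\Theta^*$.

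Let $\nu,\nu'$ be distributions on $\Theta^*$. Let $V(\theta)$ now denote the payoff from obeying, starting at $\theta\in\Theta^*$, when the reputations of one's servers and clients are drawn independently in every period from $\nu$ and $\nu'$, respectively.

This environment can be approximated in a finite community. Add a pool with $M$ seats of each reputation in $\Theta^*$. In each period, draw two reputations from $\nu$ and $\nu'$. Remove two seats holding them from the pool, and place them in a three-cycle with the given agent as its server and client. Arrange the pool into mutually serving pairs so that each ordered pair of reputations occurs a number of times proportional to $M$. Leftover seats leave the pool. They are matched in a separate cycle with previously removed seats and two spare seats.

Because $\Phi(\Theta^*)=\Theta^*$, the law of large numbers shows that each reputation in $\Theta^*$ is again held by a number of pool seats proportional to $M$, with probability tending to 1. By induction, the procedure can run for any fixed number of periods with probability tending to 1. If it fails, match the seats arbitrarily. The pool evolves independently of the given agent's conduct. By discounting, that agent's payoff from obeying converges to $V(\theta)$ as $M\to\infty$.

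*Bounds on payoffs.* Let $\theta,\tilde\theta\in\Theta^*$ satisfy $\sigma(\theta,\tilde\theta)>0$. Match a server with reputation $\theta$ to a client with reputation $\tilde\theta$, and start the above environment in the next period. Let $V^F$ and $V^D$ be the expected values of $V$ at the server's new reputation after recommendation $F$ and reports $F$ and $D$, respectively. Full robustness gives, in the limit $M\to\infty$,

$$\delta(1-2\varepsilon)(V^F-V^D)\ge c.\tag{11}$$

Let $V_{\max}$ and $V_{\min}$ be the extremes of $V$ on $\Theta^*$. By (11),

$$\delta V_{\min}+\rho\ \le\ -c+\delta[(1-\varepsilon)V^F+\varepsilon V^D]\ \le\ \delta V_{\max}-c-\rho.$$

After recommendation $D$, the corresponding payoff lies between $\delta V_{\min}$ and $\delta V_{\max}$. Extend $\sigma$ bilinearly to distributions. Evaluating the recursion for $V$ at its extremes yields

$$(1-\delta)V_{\max}\le\max_{\theta\in\Theta^*}\,[\,b\,\sigma(\nu,\theta)-(c+\rho)\,\sigma(\theta,\nu')\,],\tag{12}$$

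$$(1-\delta)V_{\min}\ge\rho\min_{\theta\in\Theta^*}\sigma(\theta,\nu').\tag{13}$$

(i) For distributions $x,x'$ on $\Theta^*$, put

$$J=b\,\sigma(\nu,x)-(c+\rho)\,\sigma(x,\nu')-\rho\,\sigma(x',\nu').$$

By (12) and (13), $(1-\delta)(V_{\max}-V_{\min})\le\max_{x,x'}J$.

Given $(x,x')$, take $\nu'=x$, and let $\nu$ be whichever of $x,x'$ minimizes $\sigma(\cdot,x)$. Then

$$J\le(b-c-2\rho)\,\sigma(\nu,x)\le\left(b-\frac{c}{1-2\varepsilon}\right)^+.$$

The function $J$ is affine in $(\nu,\nu')$ and affine in $(x,x')$. By the minimax theorem, a single pair $(\nu,\nu')$ gives this bound for all $(x,x')$.

If $\sigma$ is positive anywhere on $\Theta^*\times\Theta^*$, then (11) for this pair implies

$$c\le\frac{\delta}{1-\delta}\,\big((1-2\varepsilon)b-c\big)^+.$$

This forces $c\le\delta(1-2\varepsilon)b$. Hence $\sigma$ vanishes on $\Theta^*\times\Theta^*$ when $c/b>\delta(1-2\varepsilon)$.

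(ii) Let an agent's reputation be the last report about it, with $K=D$. Recommend $F$ with probability 1 if the client has reputation $F$, and with probability $1-c/[\delta(1-2\varepsilon)b]$ otherwise.

An agent's expected benefit in a period depends only on its own reputation, whoever its server is. Fulfilling a request costs $c$ and raises the next period's expected benefit by exactly $c/\delta$. All strategies without whitewashing therefore give the same payoff under every reactive rule, and whitewashing can only lower the benefit. After the first period, a seat holds reputation $F$ with probability at least $(1-\alpha)\varepsilon$.

(iii) By (i), we may assume $b\ge c/(1-2\varepsilon)=c+2\rho$. Let $\nu,\nu'$ be optimal strategies in the zero-sum game with matrix $\sigma$ on $\Theta^*$, and let $s_0\in[0,1]$ be its value. Thus $\sigma(\nu,\theta)\le s_0\le\sigma(\theta,\nu')$ for all $\theta\in\Theta^*$. By (12),

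$$(1-\beta)V_{\max}\le b-c-\rho.\tag{14}$$

Fix a finite community, a deterministic schedule, and an agent. Let $W_t$ be its continuation payoff at time $t$, multiplied by $1-\beta$. Since the agent can always decline, $0\le W_t\le b$. Let $I_t$ indicate that it is told to fulfill. Let $I'_t$ indicate that it is told to fulfill and that $D$ is reported.

Consider a profile reached at a time $t\ge|\Theta|$. Add a separate pool, and use the following reactive rule. If the next report about the agent is $D$, continue with the original schedule. If it is $F$, move the agent to the environment $(\nu,\nu')$. An agent told to fulfill will obey only if its continuation payoff after report $D$ is at most that after report $F$. Letting $M\to\infty$ and using (14), we conclude that in the original community

$$\mathbb E[I'_tW_{t+1}]\le(b-c-\rho)\,\mathbb EI'_t.$$

Also $\mathbb EI'_t=\varepsilon\,\mathbb EI_t$ and $\mathbb E[I'_tW_t]=\varepsilon\,\mathbb E[I_tW_t]$. Bounding $W_t$ by $b$ when $I_t=0$, we obtain

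$$\mathbb EW_t\le(b-c-\rho)\,\mathbb EI_t+b\,(1-\mathbb EI_t)+\mathbb E|W_{t+1}-W_t|/\varepsilon.\tag{15}$$

Let $u_t$ be the agent's period payoff, and let $\mathbb E_t$ condition on the history at the start of period $t$. The identity $W_t=(1-\beta)\mathbb E_tu_t+\beta\,\mathbb E_tW_{t+1}$ gives $\mathbb E_tW_{t+1}-W_t\ge-(1-\beta)b$. Therefore

$$\mathbb E(W_{t+1}-W_t)^2\le\mathbb EW_{t+1}^2-\mathbb EW_t^2+2(1-\beta)b^2.$$

By telescoping and the Cauchy–Schwarz inequality, the average of $\mathbb E|W_{t+1}-W_t|$ over the first $T$ periods is at most $b\sqrt{2(1-\beta)}+o(1)$.

Let $S_T$ be the expected fraction of requests fulfilled in those periods. The same identity shows that the average of $\mathbb EW_t$ over agents and periods is $(b-c)S_T+o(1)$. Averaging (15) now gives

$$(b+\rho)S_T\le b+b\sqrt{2(1-\beta)}/\varepsilon+o(1).$$

The error term is uniform over schedules, so the bound also holds for random exogenous schedules. ∎
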